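# How Close Can We Get to the Oracle? Exact Minimax Regret for Assessing Machine Learning API Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of a machine learning (ML) prediction API pay for every query, so measuring how the API has changed is a budgeted estimation problem. Chen, Cai, Zaharia and Zou proved that, with $N$ queries, their algorithm MASA comes within $O(N^{-5/4}\log^{1/4}N)$ of the oracle allocation on each fixed API. We determine the best possible worst-case gap. Our benchmark is a stronger oracle that samples a dataset of $M$ points without replacement; the original setting is $M=\infty$. We give an unbiased three-round algorithm, CASA, whose gap is $O(N^{-2})$ under MASA's assumptions and $O((LK)^{1/3}N^{-4/3})$ for every API, where $LK$ is the number of data partitions. We prove that CASA has the minimax rate at all large budgets, up to querying the whole dataset, and that this rate has two phase transitions. Finally, we identify the exact leading constant of the $N^{-4/3}$ minimax regret over all algorithms and estimators. It is an explicit function of the partition weights times the value of a Poisson stopping game.

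## 1 Introduction

Many applications buy their predictions from a hosted ML service whose model can be replaced without notice. Chen, Cai, Zaharia and Zou [7] found accuracy changes above 1% within a year in 12 of 36 API–dataset pairs. They measured such a shift by the change in the confusion matrix and estimated it with an adaptive stratified sampler, MASA. Their main theorem compares MASA with an oracle that knows the uncertainty of every data partition. If all these uncertainties are positive, the gap in loss is $O(N^{-5/4}\log^{1/4}N)$, with a constant depending on the API.

This raises two questions. How small can the gap be made? And what happens when the budget is a sizable part of the dataset? For example, the budget reported in [7] for the WAIMAI dataset is 7.8K queries, out of 11,987 points. An oracle that samples with replacement is a weak benchmark at that scale.

**Contributions.** We answer both questions.

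1. We propose CASA, for cyclic API shift assessment. Against an oracle that samples without replacement, its gap is $O(N^{-2})$ for positive uncertainties and $O((LK)^{1/3}N^{-4/3})$ in general. These bounds have no logarithms and hold for the true Frobenius error (Theorem 2).
2. We find the minimax rate for every dataset size and every large budget. It stays at $N^{-4/3}$ until the budget covers all partitions but the smallest, and it changes again when $\sqrt M$ points remain unqueried (Theorem 3).
3. We find the exact leading constant of the $N^{-4/3}$ minimax regret, including in the original setting of [7] (Theorem 4).

**Related Work.**

**Adaptive stratified sampling:** The closest work concerns MC-UCB [4, 5, 6], for independent scalar samples. Its excess mean squared error is $\tilde O(N^{-3/2})$ on a fixed instance and $\tilde O(N^{-7/6})$ in the worst case [6]. Sharper results hold for a proxy that inserts the random sample sizes into the fixed-design variance formula. With $S$ equal strata, Carpentier and Munos [5] showed that the proxy has minimax regret $S^{1/3}N^{-4/3}$ up to a logarithmic factor. Our hard instances at this rate use their idea of placing nearly deterministic strata beside noisy ones.

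**Adaptive Neyman allocation:** Instance-dependent rates close to $N^{-2}$ are known for variance proxies [3, 18] and for treatment effects [14], following [9]. Yamin [17] studies two-wave experiments with pilots of size $N^{2/3}$. Morikawa, Pervin and Kim [13] consider finite evaluation pools and prove first-order optimality under independent sampling. To our knowledge, neither the minimax rate for a finite dataset nor the minimax constant was known.

**Sample splitting and sequential estimation:** Our cyclic folds adapt the splitting scheme of Avramidis and Wilson [2]. The lower bounds use conjugate-prior calculations familiar from Bayesian survey sampling [10] and sequential estimation [1]. Vardi [16] studied the regret of sequential Poisson estimation for large rates or small costs. Our constant is the worst case of a multivariate version of that problem.

## 2 The API Shift Problem

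**Data and predictions.** A labeled dataset of $M$ points is divided by true label $i\in[L]$, $L\ge2$, and difficulty level $k\in[K]$ into $S=LK$ partitions $D_s$, $s=(i,k)$. Their sizes $M_s=p_sM$ are known. We write $p_{\min}$ and $M_{\min}$ for the smallest weight and size.

An API is an arbitrary assignment of a predicted label to each point, encoded as a one-hot vector in $\mathbb R^L$. Let $\mu_s$ be the mean prediction on $D_s$. Row $i$ of the confusion matrix is $\sum_kp_{i,k}\mu_{i,k}$. The old matrix is known, so estimating the shift $\Delta C$ amounts to estimating these rows.

We also allow $M=\infty$. Each partition then supplies independent predictions with law $\mu_s$, which is the model analyzed in [7].

**Measuring the error.** An algorithm $\mathcal A$ makes at most $N\le M$ adaptive, possibly randomized queries and returns arbitrary estimates $\hat\mu_s$. As in [7], its loss is
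$$\mathcal L(\mathcal A,N)=\sum_sp_s^2\,\mathbb E\|\hat\mu_s-\mu_s\|^2 .$$
Under adaptive sampling, this may differ from the *Frobenius error* $\mathbb E\|\Delta\hat C-\Delta C\|_F^2$. We indicate when a result covers both.

## 3 CASA: Cyclic API Shift Assessment

Using the same predictions to choose a sample size and to form an estimate creates bias. CASA avoids this without discarding queries. It splits each partition into folds and lets other folds decide how often each fold is sampled.

### 3.1 Data Partitioning

Write $M_s=5m_s+e_s$ with $0\le e_s\le4$, and put $q_s=m_s/M$. CASA shuffles $D_s$, queries $e_s$ leftover points, and cuts the rest into five folds of size $m_s$, indexed by $j\in\mathbb Z_5$. Each fold is queried in its shuffled order. If $M=\infty$, the folds are independent streams, with $e_s=0$ and $q_s=p_s/5$.

### 3.2 Budget Allocation Problem

**Definition 1.** The *score* of a collection of predictions is the fraction of its pairs that disagree. The score of $D_s$ is
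$$v_s=\frac{\sigma_s^2}{1-1/M_s}\in[0,1],$$
where $\sigma_s^2=1-\|\mu_s\|^2$ is the uncertainty score of [7].

The mean of $n$ draws without replacement from $D_s$ has mean squared error $v_s(1/n-1/M_s)$ [8]. For a score vector $w$ and a budget $x$, define
$$\phi_s(n)=p_s^2\Big(\frac1n-\frac1{M_s}\Big),\qquad F_w(n)=\sum_sw_s\phi_s(n_s),$$
$$V_w(x)=\min\Big\{F_w(n):0\le n_s\le M_s,\ \sum_sn_s\le x\Big\}.$$
Allocations may be fractional, and terms with $w_s=0$ are zero. Our oracle has loss $\mathcal L^\circ=V_v(N)$, and the minimax regret is
$$R^*(N,M)=\inf_{\mathcal A}\ \sup_{\text{API}}\ \big[\mathcal L(\mathcal A,N)-\mathcal L^\circ\big].$$
The oracle of [7] has loss $\mathcal L^*=\Sigma^2/N$, where $\Sigma=\sum_sp_s\sigma_s$. The two oracles agree when $M=\infty$.

### 3.3 Query Price and Optimal Allocation

With $1/0=\infty$, put
$$\Psi(y;w,g)=\sum_sp_s\min\{1/g,\sqrt{w_s}/y\},\qquad \Lambda(w,g)=\inf\{y>0:\Psi(y;w,g)\le1\}.$$
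We call $\lambda=\Lambda(w,x/M)/x$ the *price* at $(w,x)$. Parts (a) and (b) below describe the classical capped Neyman allocation [8, 15].

**Lemma 1.**

(a) The price satisfies $\lambda x\le\sum_sp_s\sqrt{w_s}$. An optimal allocation is $n_s=\min\{M_s,p_s\sqrt{w_s}/\lambda\}$ if $w_s>0$, and $n_s=0$ otherwise.

(b) $V_w(x)$ is concave in $w$. It is convex and nonincreasing in $x$, with subgradient $-\lambda^2$.

(c) If $Np_{\min}\ge2$, then $\mathcal L^\circ\le\mathcal L^*-\Sigma^2/(2M)$.

### 3.4 A Three-round Adaptive Sampling Algorithm

Any $N$ distinct points include at least $r_s=(N-M+M_s)_+$ points of $D_s$. Set $r_s=0$ if $M=\infty$. Define
$$a_s=p_sN,\qquad h_s(y)=\max\{a_s\sqrt y,\ a_s^{2/3},\ r_s\},$$
$$G_w(t)=5\sum_sq_s^2w_s\Big(\frac1{t_s}-\frac1{m_s}\Big),\qquad \bar N=\frac{N-\sum_se_s}{5}.$$

**Algorithm 1 (CASA).**

1. Query the first $b_s=2+\lfloor a_s^{2/3}/20\rfloor$ points of each fold $(s,j)$. Let $\hat v^{(1)}_{s,j}$ be their score.
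2. Extend the sample from fold $(s,j)$ to size $\ell_{s,j}=2+\lfloor h_s(\hat v^{(1)}_{s,j+1})/20\rfloor$. Let $\hat v^{(2)}_{s,j}$ be its score, and set $\tilde v_{s,j}=\hat v^{(2)}_{s,j}+1/\ell_{s,j}$.
3. For each $j$, let $\hat t_{\cdot,j}$ minimize $G_{\tilde v_{\cdot,j+1}}(t)$ subject to $\ell_{s,j}\le t_s\le m_s$ and $\sum_st_s=\bar N$. Round $\hat t_{s,j}$ to an integer $T_{s,j}$ as in Appendix B, and extend the sample to that size.
4. Let $\bar X_{s,j}$ be the final sample mean of fold $(s,j)$, and $Y_s$ the sum of the leftover predictions. Return $p_s\hat\mu_s=Y_s/M+q_s\sum_j\bar X_{s,j}$.

**Theorem 2.** Suppose $Np_{\min}\ge56$. Then CASA makes exactly $N$ queries, it is unbiased, and its Frobenius error equals its loss. For an absolute constant $C$ and every API,
$$\mathcal L(\mathrm{CASA},N)-\mathcal L^\circ\le C\sum_s\min\Big\{\frac1{N^2\sigma_s^2},\ \frac{p_s^{2/3}}{N^{4/3}},\ \frac{p_s^2}{r_s^2}\Big\}.$$

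The middle term gives $C(LK)^{1/3}N^{-4/3}$ for every API. Together with Lemma 1(c), the first term gives
$$\mathcal L(\mathrm{CASA},N)-\mathcal L^*\le\frac C{N^2}\sum_s\frac1{\sigma_s^2}-\frac{\Sigma^2}{2M}.$$
This replaces the $O(N^{-5/4}\log^{1/4}N)$ bound of [7] by $O(N^{-2})$. On a finite dataset, CASA beats the oracle of [7] once $N$ exceeds an instance-dependent multiple of $\sqrt M$.

### 3.5 The Minimax Rate and Constant

**Theorem 3.** Let $r=\min_sr_s$. For all sufficiently large $N$ and all $M\in(N,\infty]$,
$$R^*(N,M)\asymp\frac{\min\{1,(M-N)/\sqrt M\}}{(N^{2/3}+r)^2},$$
where the numerator is $1$ if $M=\infty$. The implied constants and the threshold on $N$ depend only on $p_{\min}$. CASA attains this rate. The same statements hold for the Frobenius error.

The leading constant comes from partitions in which only a fraction of order $N^{-2/3}$ of the predictions differ from the majority. These rare predictions arrive like Poisson events.

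**Definition 2.** In the *Poisson game*, one watches $L-1$ independent Poisson processes with unknown rates $\theta\in[0,\infty)^{L-1}$. A rule consists of a possibly randomized stopping time $\tau$ and an estimate $\hat\theta$ made at that time. With $|\theta|=\sum_j\theta_j$ and $Q(x)=\|x\|^2+(\sum_jx_j)^2$, its regret is
$$\rho(\theta)=\mathbb E_\theta\big[Q(\hat\theta-\theta)+\tau\big]-2\sqrt{2|\theta|}.$$
The value of the game is $\kappa_L=\sup_\pi\inf_{\text{rules}}\int\rho\,d\pi$, where $\pi$ ranges over finitely supported priors.

For a set $B$ of partitions, write $p(B)=\sum_{s\in B}p_s$.

**Theorem 4.** Fix $p$. Let $N\to\infty$ and $N/M\to f\in[0,1)$, where $f\ne p(B)$ for every nonempty $B$. This includes $M=\infty$. Then
$$N^{4/3}R^*(N,M)\ \longrightarrow\ \kappa_L\Big(1-\frac1L\Big)^{2/3}\Phi(p,f),\qquad \Phi(p,f)=\max_{B:\,p(B)>f}\ p(B)^{4/3}\sum_{s\notin B}p_s^{2/3}.$$
Moreover, $0.4\le\kappa_L\le1+\sqrt2$ for every $L$.

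The maximizing set describes the hardest APIs. They guess almost uniformly on $B$, which makes queries valuable there. Elsewhere they are almost deterministic, so the algorithm must spend valuable queries looking for rare predictions.

## 4 Case Studies

The following examples are calculated from the theorems.

**Three budget regimes.** Theorem 3 gives these rates.

| Budget | Minimax regret |
|---|---|
| $r\le N^{2/3}$, including all $N\le M-M_{\min}$ | $N^{-4/3}$ |
| $r\ge N^{2/3}$ and $M-N\ge\sqrt M$ | $r^{-2}$ |
| $M-N\le\sqrt M$ | $(M-N)M^{-5/2}$ |

The first transition occurs because the oracle can now sample every partition at no cost. After the second, the difficulty lies in deciding which partition should hold the few unqueried points.

**Equal partitions.** Here $\Phi(p,f)=S^{-2}\max_{Sf<i\le S}i^{4/3}(S-i)$. For four partitions, this is about $0.315$ for $f<1/2$, about $0.270$ for $1/2<f<3/4$, and zero for $f>3/4$. For $f=0$ and large $S$, it is about $0.203\,S^{1/3}$, and the hardest APIs guess on four sevenths of the partitions.

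**Unequal partitions.** If $p_1\ge\dots\ge p_S$, then
$$2^{-7/3}\sum_{s\ge2}p_s^{2/3}\le\Phi(p,0)\le\sum_{s\ge2}p_s^{2/3}.$$
For the lower bound, let $B$ be the odd indices. The upper bound is immediate if $1\in B$, and otherwise follows from $p(B)^{4/3}p_1^{2/3}\le\sum_{s\in B}p_s^{2/3}$. Carpentier and Munos [5] conjectured the dependence $\sum_sp_s^{2/3}$ for their proxy. For the actual loss, the correct order is that sum with its largest term removed.

## 5 Conclusion

We have determined the worst-case cost of not knowing the uncertainty scores when assessing an API shift. Three rounds of unbiased sampling attain the optimal rate at all large budgets. The leading constant at the rate $N^{-4/3}$ separates into a factor from the partition weights and a factor depending only on the number of labels. A closed form for $\kappa_L$ remains open.

## Appendix

**Outline.** Appendix A states the limitations, Appendix B completes the algorithm, and Appendix C contains the proofs.

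## A Additional Discussion of Limitations

The algorithm attaining the constant in Theorem 4 combines CASA with a nearly optimal Poisson rule, whose existence follows from a minimax argument. We do not claim that this combination is unbiased or keeps the $N^{-2}$ rate.

Theorem 4 concerns the loss $\mathcal L$ used in the theorem of [7]. Its lower bound also covers the Frobenius error, but its upper bound does so only for $K=1$. The theorem excludes finitely many positive values of $f$, where $\Phi$ may jump. Our algorithms need $N$ in advance, and we report no experiments.

## B Technical Details

**Feasibility.** We have $r_s\le a_s$, so $h_s(y)\le a_s$ for $y\in[0,1]$. Since $a_s\ge56$,
$$5\ell_{s,j}+e_s\le14+h_s(\hat v^{(1)}_{s,j+1})/4\le a_s/2. \tag{1}$$
Hence $b_s\le\ell_{s,j}\le m_s$ and $\sum_s\ell_{s,j}\le\bar N\le\sum_sm_s$, so all three rounds are feasible.

**Rounding.** We use systematic rounding [12]. List the numbers $\hat t_{s,j}$ in five blocks according to $j$, with partial sums $c_0=0,c_1,\dots,c_{5S}$. Draw an independent uniform $U\in[0,1)$, and replace the $i$th number by $\lfloor c_i+U\rfloor-\lfloor c_{i-1}+U\rfloor$.

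Each number is rounded without bias to its floor or ceiling, and the total $5\bar N$ is preserved. Every block sums to $\bar N$, so $T_{\cdot,j}$ depends only on $U$ and $\hat t_{\cdot,j}$.

## C Proofs

The positive constants $c,C$ may change between lines. They are absolute except in Section C.4.

### C.1 Useful Lemmas

The first lemma controls a sample score even when the true score is tiny.

**Lemma 5.** Let $\hat v$ be the score of $t\ge2$ draws without replacement from a finite or infinite population with score $v$. Then $\|\sqrt{\hat v}-\sqrt v\|_{L^4}\le C/\sqrt t$.

*Proof.* Let $\mu$ be the population mean and $\sigma^2=1-\|\mu\|^2\le v$. For independent draws, expanding the fourth power and using $\|X-\mu\|^2\le2$ gives
$$\mathbb E\|\bar X-\mu\|^4\le3\sigma^4/t^2+2\sigma^2/t^3 .$$
Hoeffding [11, Theorem 4] shows that, for a real population, a continuous convex function of the sample sum has no larger expectation without replacement than with replacement. Apply this to the fourth power of $\langle g,\bar X-\mu\rangle$ and average over a standard Gaussian vector $g$. Since $\mathbb E_g\langle g,x\rangle^4=3\|x\|^4$, the display also holds without replacement.

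Now $\hat v=\frac t{t-1}(1-\|\bar X\|^2)$, so $|\hat v-v|\le2\|\bar X-\mu\|+2/t$. Thus $\|\hat v-v\|_{L^4}\le C(\sqrt{v/t}+1/t)$. If $v\ge1/t$, use $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|/\sqrt v$. Otherwise use $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|^{1/2}$. ∎

The next lemma explains why there are five folds. Let $v_{s,j}$ be the score of the entire fold $(s,j)$.

**Lemma 6.** CASA is unbiased. Its loss and its Frobenius error both equal $\frac15\sum_j\mathbb E\,G_{v_{\cdot,j}}(T_{\cdot,j})$.

*Proof.* Condition on $U$ and on which points belong to each fold. The orders within the $5S$ folds are then independent and uniform. When $M=\infty$, the streams take the place of the orders. Let $\xi_{s,j}$ be $\bar X_{s,j}$ minus the mean of its fold, so that $p_s(\hat\mu_s-\mu_s)=q_s\sum_j\xi_{s,j}$.

The vector $T_{\cdot,j}$ depends only on folds with indices $j+1$ and $j+2$. Hence, given all other orders, $\xi_{s,j}$ has mean zero and second moment $v_{s,j}(1/T_{s,j}-1/m_s)$.

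Take distinct folds $(s,j)$ and $(s',j')$. In $\mathbb Z_5$, the differences $j-j'$ and $j'-j$ cannot both lie in $\{1,2\}$. Say $j-j'\notin\{1,2\}$. Then $\xi_{s',j'}$ does not depend on the order in $(s,j)$, and averaging over that order gives $\mathbb E\langle\xi_{s,j},\xi_{s',j'}\rangle=0$. All cross terms therefore vanish in both measures of error. ∎

The third lemma shows that using incorrect scores has only a quadratic cost, even under constraints.

**Lemma 7.** Let $z$ have positive entries, and let $\hat t$ minimize $G_z$ over a convex set of positive vectors. For every $t$ in that set and every $w$,
$$G_w(\hat t)-G_w(t)\le\frac54\sum_s\frac{q_s^2(w_s-z_s)^2}{z_st_s}.$$

*Proof.* Put $d_s=1/\hat t_s-1/t_s$. Then $1/t_s-1/\hat t_s=-(t_s-\hat t_s)/\hat t_s^2+t_sd_s^2$. First-order optimality gives $G_z(t)-G_z(\hat t)\ge5\sum_sq_s^2z_st_sd_s^2$. Therefore
$$G_w(\hat t)-G_w(t)\le5\sum_sq_s^2\big[(w_s-z_s)d_s-z_st_sd_s^2\big].$$
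Maximize each term over $d_s$. ∎

For the lower bounds, a *product prior* draws independent probability vectors $\nu_s$ and then draws the predictions in $D_s$ independently from $\nu_s$. Put $\omega_s=1-\|\nu_s\|^2$.

Under any prior, we may assume that the algorithm queries exactly $N$ distinct points and returns posterior means. Under a product prior the posterior is also a product, so the average loss and the average Frobenius error agree. Let $T_s$ be the number of queries in $D_s$, let $k_s=M_s-T_s$, and let $\mathcal L_s$ be the $s$th term of the average loss. If $M=\infty$, read $k_s/M=p_s$ and $k_s/M^2=0$. Below, $\operatorname{Var}$ denotes the trace of the covariance.

**Lemma 8.** Under a product prior, $\mathbb E\mathcal L^\circ\le\mathbb EV_\omega(N)$ and
$$\mathcal L_s=M^{-2}\,\mathbb E\big[k_s\omega_s+k_s^2\operatorname{Var}(\nu_s\mid\text{data})\big].$$
If $\nu_s$ is Dirichlet with parameter sum $\alpha$, then
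$$\mathcal L_s=M^{-2}\,\mathbb E\Big[\omega_s\Big(k_s+\frac{k_s^2}{T_s+\alpha}\Big)\Big]\ge\mathbb E\big[\omega_s\phi_s(\min\{T_s+\alpha,M_s\})\big].$$

*Proof.* We have $\mathbb E[v_s\mid\nu]=\omega_s$, and $V_w(N)$ is a minimum of linear functions of $w$. Jensen's inequality gives the first claim. The first identity is the law of total variance for the sum of the $k_s$ unseen predictions.

A Dirichlet posterior with mean $m$ has $\operatorname{Var}(\nu_s\mid\text{data})=(1-\|m\|^2)/(T_s+\alpha+1)$. This equals $\mathbb E[\omega_s\mid\text{data}]/(T_s+\alpha)$, which gives the second identity. The inequality follows from
$$\phi_s(n)=M^{-2}(k+k^2/n),\qquad k=M_s-n. \tag{2}$$
∎

Finally, we need bounded rules for the Poisson game. Let $\Theta_A=\{\theta\ge0:|\theta|\le A\}$.

**Lemma 9.** We have $0.4\le\kappa_L\le1+\sqrt2$. For each $\epsilon\in(0,1)$ and all sufficiently large $A$, some rule has $\tau\le A^3$, $\hat\theta\in\Theta_A$, and $\rho\le\kappa_L+\epsilon$ throughout $\Theta_A$.

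*Proof.* For the upper bound, observe for one time unit and count $X$ arrivals in total. Observe for a further time $\tau'=\sqrt{2(X+1)}$, and return the empirical rates of this second period. Since $\mathbb E(X+1)^{-1}\le1/|\theta|$, Jensen's inequality gives
$$\mathbb EQ(\hat\theta-\theta)=2|\theta|\,\mathbb E[1/\tau']\le\sqrt{2|\theta|},\qquad\mathbb E\tau'\le\sqrt{2|\theta|}+\sqrt2 .$$
Thus $\rho\le1+\sqrt2$ everywhere.

For the lower bound, take $\theta=(3.5,0,\dots,0)$ with probability $0.05$, and $\theta=0$ otherwise. Condition on the rule's randomness, and suppose it stops at time $t$ if nothing arrives. Minimizing the estimation loss on that event shows that the average regret is at least
$$0.95\,(t+1.225e^{-3.5t})-0.1\sqrt7\ \ge\ 0.95\,\frac{1+\ln4.2875}{3.5}-0.1\sqrt7>0.4 .$$

For the last claim, call a rule bounded if $\tau\le A^3$ and $\hat\theta\in\Theta_A$. Given a finitely supported prior on $\Theta_A$, choose a rule with average regret at most $\kappa_L+\epsilon/4$. Its average duration is at most $\kappa_L+1+2\sqrt{2A}$. Project its estimate onto $\Theta_A$ in the norm $\sqrt Q$, and make it stop and return zero at time $A^3$ if it is still running. Since $Q(\hat\theta-\theta)\le3A^2$ on $\Theta_A$, Markov's inequality bounds the added regret by $3(\kappa_L+1+2\sqrt{2A})/A$. This is at most $\epsilon/4$ for large $A$.

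The regrets of bounded rules are equicontinuous on $\Theta_A$, because the observation laws at $\theta$ and $\theta'$ are within total variation $A^3\|\theta-\theta'\|_1$. On a finite net, their regret vectors form a bounded convex set. The finite-dimensional minimax theorem therefore gives one bounded rule with regret at most $\kappa_L+3\epsilon/4$ on the net. A sufficiently fine net proves the claim. ∎

### C.2 Proof of Lemma 1

For $\lambda\ge0$, define
$$\psi_s(y,\lambda)=\inf_{0\le n\le M_s}\{y\phi_s(n)+\lambda^2n\}\ \ge\ 2\lambda p_s\sqrt y-p_sy/M. \tag{3}$$
For every $\lambda\ge0$ and $x>0$,
$$V_w(x)\ge\sum_s\psi_s(w_s,\lambda)-\lambda^2x. \tag{4}$$
At the price, the allocation in (a) attains every infimum in (3). It is feasible, and it sums to $x$ if $\lambda>0$. Hence it is optimal, equality holds in (4), and $-\lambda^2$ is a subgradient. The bound on the price follows from $\Psi(y;w,g)\le\sum_sp_s\sqrt{w_s}/y$. The rest of (b) follows from the definition of $V$.

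For (c), we may assume $g=N/M\in(0,1)$ and $\Sigma_v=\sum_sp_s\sqrt{v_s}>0$, since the other cases are immediate. Put $y=g/((1-g)\Sigma_v)$ and $n_s=M_sy\sqrt{v_s}/(1+y\sqrt{v_s})$. Jensen's inequality gives $\sum_sn_s\le N$, and $F_v(n)=(1-g)\Sigma_v^2/N$. Since $1/M_{\min}\le g/2$,
$$\mathcal L^\circ\le\frac{1-g}{1-g/2}\,\mathcal L^*\le(1-g/2)\,\mathcal L^*=\mathcal L^*-\frac{\Sigma^2}{2M}.$$
∎

### C.3 Proof of Theorem 2

This proof is valid for any number of partitions. By Lemma 6, it suffices to treat one index $j$. Abbreviate
$$w_s=v_{s,j},\quad z_s=\tilde v_{s,j+1},\quad\ell_s=\ell_{s,j},\quad\ell'_s=\ell_{s,j+1},\quad h_s=h_s(v_s),\quad\hat h_s=h_s(\hat v^{(1)}_{s,j+1}),$$
and drop $j$ from $\hat t$ and $T$. Since $v_s\ge\sigma_s^2$, it is enough to prove
$$\mathbb EG_w(T)\le\mathcal L^\circ+C\sum_sp_s^2/h_s^2 .$$

We have $\mathbb Ew_s=v_s$. Comparing sums of squared deviations gives $(m_s-1)w_s\le(M_s-1)v_s$ for finite $M$. As $m_s\ge11$, it follows that $w_s\le6v_s$. For $M=\infty$, $w_s=v_s$.

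Lemma 5 gives the first bound below. The second follows from it because $\ell_s\ge\hat h_s/20$ and $h_s/\hat h_s\le1+|\hat h_s-h_s|/a_s^{2/3}$:
$$\|\hat h_s-h_s\|_{L^4}\le Ca_s^{2/3},\qquad\mathbb E\,\ell_s^{-2}=\mathbb E\,(\ell'_s)^{-2}\le C/h_s^2. \tag{5}$$

**Step 1: rounding.** Unbiased rounding gives
$$\mathbb E_U\frac1{T_s}-\frac1{\hat t_s}=\mathbb E_U\frac{(T_s-\hat t_s)^2}{T_s\hat t_s^2}\le\ell_s^{-3}.$$
Therefore
$$\mathbb EG_w(T)-\mathbb EG_w(\hat t)\le C\sum_sp_s^2\,\mathbb E\,\ell_s^{-3}\le C\sum_sp_s^2/h_s^2. \tag{6}$$

**Step 2: a feasible allocation close to the oracle's.** Take the allocation $n^*$ of Lemma 1(a) for $V_v(N)$, and assign any unused budget to partitions with zero score. Then $\sum_sn_s^*=N$. The price is at most $1/N$, so $n_s^*\ge\max\{a_s\sqrt{v_s},r_s\}$.

Put $y_s=5\ell_s+e_s$. By (1) and continuity, there is $\zeta\in[1/2,1]$ such that the numbers $n_s=\max\{y_s,\zeta n_s^*\}$ sum to $N$. Then $t_s=(n_s-e_s)/5$ is feasible in round 3. Also $n_s\ge h_s/4$ and $t_s\ge n_s/10$.

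For finite $M$, put $k_s=M_s-n_s$. By (2),
$$G_w(t)-F_w(n)=\sum_s\frac{w_se_sk_s^2}{M^2n_s(n_s-e_s)}\le8\sum_s\frac{k_s^2}{M^2n_s^2}\le C\sum_s\frac{p_s^2}{h_s^2}. \tag{7}$$
For $M=\infty$, the left side is zero.

Next, $(1-\zeta)N=\sum_s(y_s-\zeta n_s^*)_+$ and $\sum_sp_s^2w_s/n_s^*\le6/N$. Hence
$$F_w(n)-F_w(n^*)\le\Big(\frac1\zeta-1\Big)\frac6N\le\frac{12}{N^2}\sum_s(y_s-n_s^*/2)_+ .$$
We claim that $\mathbb E(y_s-n_s^*/2)_+\le Ca_s^2/h_s^2$. If $h_s\le112a_s^{2/3}$, this follows from $\mathbb Ey_s\le Ca_s^{2/3}$. Otherwise $n_s^*\ge h_s$ and $14\le h_s/8$, so (1) gives
$$(y_s-n_s^*/2)_+\le\Big(\frac{\hat h_s-h_s}4-\frac{h_s}8\Big)_+\le\frac{|\hat h_s-h_s|^3}{h_s^2},$$
and (5) proves the claim. Since $\mathbb EF_w(n^*)=\mathcal L^\circ$, we obtain
$$\mathbb EF_w(n)\le\mathcal L^\circ+C\sum_sp_s^2/h_s^2. \tag{8}$$

**Step 3: estimated scores.** Put $\delta_s=|\sqrt{w_s}-\sqrt{z_s}|$. Since $z_s\ge1/\ell'_s$,
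$$(w_s-z_s)^2/z_s\le8\delta_s^2+2\ell'_s\delta_s^4 .$$
Moreover,
$$\delta_s\le(\ell'_s)^{-1/2}+\Big|\sqrt{\hat v^{(2)}_{s,j+1}}-\sqrt{v_{s,j+1}}\Big|+\big|\sqrt{v_{s,j+1}}-\sqrt{v_{s,j}}\big|. \tag{9}$$
The size $\ell'_s$ is determined by fold $(s,j+2)$. Given $\ell'_s$ and the contents of the folds, Lemma 5 thus bounds the $L^4$ norm of the middle term by $C(\ell'_s)^{-1/2}$. Each entire fold is a uniform sample from $D_s$, so the last term has $L^4$ norm at most $Cm_s^{-1/2}$. It vanishes if $M=\infty$.

As $\ell'_s\le m_s$, these bounds give $\mathbb E[(w_s-z_s)^2/z_s]\le C\,\mathbb E[1/\ell'_s]\le C/h_s$. Lemma 7 and $t_s\ge h_s/40$ now yield
$$\mathbb EG_w(\hat t)-\mathbb EG_w(t)\le C\sum_sp_s^2/h_s^2 .$$
Adding (6), (7) and (8) completes the proof. ∎

### C.4 Proof of Theorem 3

Constants here may depend on $p_{\min}$; note that $S\le1/p_{\min}$. Write $u=M-N$ and $H=N^{2/3}+r$.

**Upper bound.** Theorem 2 covers $u\ge\sqrt M$ and $M=\infty$. Suppose $1\le u<\sqrt M$. For large $N$ we have $r_s\ge M_s/2$, so $H\asymp M$ and $\ell_s,\ell'_s\ge M_s/40$.

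In Section C.3, we now have $y_s\le n_s^*$ and may take $n=n^*$. The costs in (6) and (7) are at most $CM^{-3}$ and $Cu^2M^{-4}$. Every feasible $t$ satisfies $5\sum_s(m_s-t_s)=u$, and therefore $G_{\mathbf 1}(t)\le Cu/M^2$. By the optimality of $\hat t$ and (9),
$$\mathbb E[G_w(\hat t)-G_w(t)]\le CuM^{-2}\,\mathbb E\|w-z\|_\infty\le CuM^{-5/2}.$$
The total is at most $CuM^{-5/2}$, as required.

**Lower bound.** We use only two predicted labels. For product priors, write $\nu_s=(1-\theta_s,\theta_s)$. Small constants $\epsilon_1,\epsilon_2$ are chosen below.

*Case 1: $H\le\epsilon_1N$.* Let partition 1 be the smallest. Fix $\eta\in(0,1/4]$, and put $t=2H$ and $\alpha=t^3/(\eta N^2)\ge32$. Let $\theta_1=1/(2t)$ with probability $\eta$, and $\theta_1=0$ otherwise. For $s\ge2$, draw $\theta_s\sim\mathrm{Beta}(1,\alpha-1)$.

Let $\omega_-$ and $\omega_+$ be the minimum and maximum of $\omega_s$ over $s\ge2$. Then $\mathbb E\omega_+\le2S/\alpha$. The Beta density is at most $\alpha$, so $\Pr[\omega_-\ge c/\alpha]\ge3/4$.

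Put $W(x)=V_{(0,\omega_2,\dots,\omega_S)}(x)$ and $x_0=N-r$. By Lemma 1, $-W'(x)\le16\omega_+/N^2$ for almost every $x\ge N/4$. If $x<x_0$, some partition $s\ge2$ is not exhausted, so $-W'(x)\ge p_{\min}^2\omega_-/N^2$ almost everywhere in that range.

Since $T_1\ge r$ and $t\ge2r$, we have $N-T_1\le x_0-\frac t2\mathbf 1_{T_1\ge t}$. The right side is at least $N/4$ for small $\epsilon_1$. Lemma 8 and the slope bounds give
$$\sum_{s\ge2}\mathcal L_s\ge\mathbb EW(N-T_1+S\alpha)\ge\mathbb EW(x_0)+\frac{ct}{N^2}\,\mathbb E[\omega_-\mathbf 1_{T_1\ge t}]-\frac C{N^2}.$$

If $\Pr[T_1\ge t]\ge1/2$, the middle term is at least $ct/(\alpha N^2)=c\eta/t^2$. Otherwise the event $\{T_1<t,\ \theta_1=0\}$ has probability at least $1/4$. On it, the posterior odds of $\theta_1\ne0$ are
$$\frac\eta{1-\eta}\Big(1-\frac1{2t}\Big)^{T_1}\in[\eta/2,\ 1/3],$$
and $k_1/M\ge p_1/2$ for small $\epsilon_1$. Lemma 8 then gives $\mathcal L_1\ge c\eta/t^2$. In either case, the average loss is at least $\mathbb EW(x_0)+c\eta/t^2-C/N^2$.

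Now consider the oracle. If $\theta_1=0$, then $V_\omega(N)\le W(x_0)$. Otherwise, give $y=t/\sqrt\eta$ queries to partition 1. When $\epsilon_1$ is small relative to $\sqrt\eta$, we have $y\le\min\{M_1,N/4\}$, and so
$$V_\omega(N)\le\frac1{ty}+W(x_0-y)\le W(x_0)+\frac1{ty}+\frac{16y\omega_+}{N^2}.$$
Thus $\mathbb E\mathcal L^\circ\le\mathbb EW(x_0)+C\eta^{3/2}/t^2$, and
$$R^*\ge(c\eta-C\eta^{3/2})/t^2-C/N^2 .$$
Here $c,C$ do not depend on $\eta$ or $\epsilon_1$. Choosing $\eta$ small and then $\epsilon_1$ small gives $R^*\ge c/H^2$.

In the remaining cases, $H>\epsilon_1N$. For large $N$ this forces $r>0$. Hence $M<\infty$, $u<M_{\min}\le M/2$, and $H\asymp M$. We must show $M^2R^*\ge c\min\{1,u/\sqrt M\}$.

*Case 2: $u>\epsilon_2M$.* With probability $1/2$, let all predictions be label 1. Otherwise, change one uniformly chosen prediction to label 2. Some partition has zero score and $u<M_{\min}$, so $\mathcal L^\circ=0$.

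With probability at least $1/2$, the algorithm sees only label 1. The posterior probability that a given set of $k$ unqueried points contains an exception is then $k/(M+u)\le1/2$. Some partition, and hence some row, has at least $u/S$ unqueried points. Both measures of error are therefore at least $cu/M^3\ge c/M^2$ on average.

*Case 3: $u\le\epsilon_2M$.* Draw every $\theta_s$ from $\mathrm{Beta}(\alpha/4,3\alpha/4)$, where $\alpha_0\le\alpha\le M$ for a large absolute constant $\alpha_0$. Put $x=u\sqrt\alpha/M$. If $\epsilon_2\le p_{\min}/2$, then $T_s\ge M_s/2$. Lemma 8, (2), and $1/(T_s+\alpha)\ge1/T_s-\alpha/T_s^2$ give
$$M^2\sum_s\mathcal L_s\ge M^2\,\mathbb EV_\omega(N)-Cx^2. \tag{10}$$

The oracle gains from knowing the realized scores. To quantify this, consider the concave function $g(y)=M^2V_{(y,\omega_2,\dots,\omega_S)}(N)$. Jensen's inequality, conditional on $\nu$ and $v_1$, gives $M^2\mathbb E\mathcal L^\circ\le\mathbb Eg(v_1)$. Regard $-g''$ as a nonnegative measure. Then
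$$g(\omega_1)-\mathbb E[g(v_1)\mid\nu]=\int J(\theta_1,y)\,(-g'')(dy), \tag{11}$$
where $J(\theta_1,y)=\mathbb E[(v_1-y)_+\mid\theta_1]-(\omega_1-y)_+\ge0$. We use three facts.

First, $M^2\phi_s(M_s-k)$ has derivative in $[1,1+\delta]$ for $0\le k\le u$, where $\delta=Cu/M$. Put $\omega_-=\min_{s\ge2}\omega_s$. If $y<\omega_--\delta$, the allocation defining $g(y)$ leaves all $u$ unqueried points in partition 1, so $g'(y)\ge u$. If $y>\omega_-+\delta$, it leaves none there, so $g'(y)=0$. Thus $-g''$ has mass at least $u$ on $I=[\omega_--\delta,\omega_-+\delta]$ whenever $\omega_->\delta$.

Second, on $[1/8,3/8]$ the function $2\theta(1-\theta)$ has derivative at least $1/2$. The binomial central limit theorem holds uniformly on this interval. For $\theta_1$ in it and large $M$, each of the events $\pm(v_1-\omega_1)\ge2/\sqrt M$ therefore has probability at least $c$. Now $J$ equals $\mathbb E[(v_1-y)_+\mid\theta_1]$ for $y\ge\omega_1$, and $\mathbb E[(y-v_1)_+\mid\theta_1]$ otherwise. Hence $J\ge c/\sqrt M$ when $|y-\omega_1|\le1/\sqrt M$.

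Third, by Stirling's formula, the part of the law of $\omega_s$ coming from $\theta_s\in[1/8,3/8]$ has density at least $c\sqrt\alpha$ within $3/\sqrt\alpha$ of $3/8$. In particular, $|\omega_--3/8|\le1/\sqrt\alpha$ with probability at least $c$.

If $x$ is small, then $\delta\le1/\sqrt\alpha$. On the last event, the second and third facts give $\mathbb E_{\theta_1}J(\theta_1,y)\ge c\sqrt\alpha/M$ for all $y\in I$. Since $g$ is independent of $\theta_1$, the expectation of (11) is at least $cu\sqrt\alpha/M=cx$.

Together with (10), this gives $M^2R^*\ge cx-Cx^2\ge cx/2$ whenever $x\le\bar x$, for a small constant $\bar x$. Take $\alpha=\min\{M,(\bar xM/u)^2\}$, which is at least $\alpha_0$ if $\epsilon_2\le\bar x/\sqrt{\alpha_0}$. Then $x=\min\{u/\sqrt M,\bar x\}$, as required. ∎

### C.5 Proof of Theorem 4

The bounds on $\kappa_L$ are in Lemma 9. Put $\gamma=1-1/L$, the largest possible value of $\sigma_s^2$.

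**Lower bound.** Fix $B$ with $p(B)>f$, and a finitely supported prior $\pi$ for the Poisson game. Set
$$\lambda=\sqrt\gamma\,p(B)/N,\qquad t_s=(p_s/\lambda)^{2/3},\qquad\alpha=\sqrt N .$$
For $s\in B$, let $\nu_s$ be symmetric Dirichlet with parameter sum $\alpha$. Then
$$\mathbb E(\sqrt\gamma-\sqrt{\omega_s})^2\le\mathbb E(\gamma-\omega_s)\le1/\alpha .$$

For each $s\notin B$, independently draw $\theta\sim\pi$ and run the Poisson processes. Divide time into slots of length $1/t_s$. The $i$th point queried from $D_s$ receives the type of the first arrival in slot $i$, or label $L$ if the slot is empty. Later slots label the unqueried points. This is a product prior, with $t_s\nu_{s,j}=\theta_j+o(1)$ for $j<L$ and $\omega_s\le2|\theta|/t_s$.

Any algorithm induces a Poisson rule for such a partition. Take $\tau=T_s/t_s$ and $\hat\theta=t_s(\hat\mu_{s,j})_{j<L}$, with the other partitions serving as independent randomness. We have $t_s^2\mathbb E\|\mu_s-\nu_s\|^2=O(t_s/M_s)=o(1)$. The posterior mean does at least as well as the constant estimate "always label $L$", so $t_s^2\mathbb E\|\hat\mu_s-\mu_s\|^2=O(1)$. By the triangle inequality in $L^2$, this last quantity equals $\mathbb EQ(\hat\theta-\theta)+o(1)$.

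Since $p_s^2/t_s^2=\lambda^2t_s=p_s^{2/3}\lambda^{4/3}$, we obtain, uniformly over algorithms,
$$\mathcal L_s+\lambda^2\mathbb ET_s-2\lambda p_s\mathbb E\sqrt{\omega_s}\ge p_s^{2/3}\lambda^{4/3}\Big(\inf_{\text{rules}}\int\rho\,d\pi-o(1)\Big),\qquad s\notin B. \tag{12}$$

Put $Z=\sum_{s\in B}(2\lambda p_s\sqrt{\omega_s}-p_s\omega_s/M)-\lambda^2N$. Lemma 8, (3), and $\sum_sT_s=N$ give
$$\sum_{s\in B}\mathcal L_s\ge\mathbb EZ+\lambda^2\sum_{s\notin B}\mathbb ET_s-S\lambda^2\alpha. \tag{13}$$

To bound the oracle, give $p_s\sqrt{\omega_s}/\lambda$ queries to each $s\notin B$. These total $n=O(N^{2/3})$. Divide the remaining $N-n$ queries among $B$ in proportion to $p_s$. This is feasible for large $N$ because $p(B)>f$. Using $p(B)\sum_{s\in B}p_s\omega_s\le\lambda^2N^2$, we get
$$\begin{aligned}V_\omega(N)&\le\lambda^2n+\Big(\frac{p(B)}{N-n}-\frac1M\Big)\sum_{s\in B}p_s\omega_s\\&\le Z+2\lambda^2n+\frac{p(B)}N\sum_{s\in B}p_s(\sqrt\gamma-\sqrt{\omega_s})^2+O(N^{-5/3}).\end{aligned}$$
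Consequently,
$$\mathbb E\mathcal L^\circ\le\mathbb EZ+2\lambda\sum_{s\notin B}p_s\mathbb E\sqrt{\omega_s}+O(N^{-3/2}).$$
Combining this with (12) and (13) yields
$$\liminf N^{4/3}R^*\ge\gamma^{2/3}p(B)^{4/3}\sum_{s\notin B}p_s^{2/3}\cdot\inf_{\text{rules}}\int\rho\,d\pi .$$
Take the supremum over $\pi$ and $B$.

**Upper bound: the algorithm.** Fix $\epsilon\in(0,1)$. Choose $A$ large, with $z_0=A\epsilon^{2/3}\ge1$, and take the rule of Lemma 9.

1. Draw $b=\lceil\epsilon N^{2/3}\rceil$ points with replacement from each partition. From their scores $\hat v$, compute $\hat\Lambda=\Lambda(\hat v,f)+\epsilon\in[\epsilon,2]$. A partition is *flagged with label $j$* if all $b$ answers equal $j$.
2. For such a partition, put $t_s=(p_sN/\hat\Lambda)^{2/3}$. Run the Poisson rule, simulating each slot of length $1/t_s$ by a fresh draw with replacement. Label $j$ produces no arrival. Any other label produces one arrival of that type at a uniform position in the slot. This uses $T_s\le t_s\tau+1$ queries. Return $\hat\theta/t_s$ for the coordinates other than $j$, and make all coordinates sum to one.
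3. The remaining budget is $N'=N-O(N^{2/3})$. Run CASA afresh on the unflagged partitions with this budget, or query them completely if it suffices.

**Reduction to flagged partitions.** Let $v'$ be $v$ with the flagged coordinates set to zero. Condition on the first two steps, and apply Theorem 2 with renormalized weights. The unflagged partitions have loss at most
$$V_{v'}(N')+C\sum_{s\text{ unflagged}}\frac1{N^2\sigma_s^2}.$$
A partition is unflagged with probability at most $b\sigma_s^2$. The second term therefore has expectation at most $CSb/N^2$.

Let $\lambda'$ be the price at $(v',N')$, and put $\Lambda'=N\lambda'$, which is at most 2 for large $N$. At $\lambda'$, (4) is an equality for $V_{v'}(N')$ and a lower bound for $V_v(N)$. Subtracting and using (3) gives
$$N^{4/3}(\mathcal L-\mathcal L^\circ)\le CS\epsilon+\sum_{s,j}\mathbb E\big[\Gamma_s\mathbf 1\{s\text{ flagged with }j\}\big], \tag{14}$$
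where
$$\Gamma_s=N^{4/3}\Big(p_s^2\|\hat\mu_s-\mu_s\|^2+\lambda'^2T_s-2\lambda'p_s\sqrt{v_s}+\frac{p_sv_s}M\Big).$$

**Convergence of the price.** Take any sequence of APIs. Pass to a subsequence that attains the upper limit of the left side of (14) and along which $v\to w\in[0,\gamma]^S$. Put $\Lambda_0=\Lambda(w,f)\le1$ and $B=\{s:w_s>0\}$.

The function $\Psi$ is jointly continuous for $y>0$ and nonincreasing in $y$. If $\Psi(\cdot;w,f)$ equaled 1 on an interval, each summand would be constant there, and so would equal $0$ or $p_s/f$. Then $f$ would be the weight of a nonempty set, which is excluded. Thus $\Psi(y;w,f)>1$ for $y<\Lambda_0$, and $\Psi(y;w,f)<1$ for $y>\Lambda_0$. It follows that $\Lambda$ is continuous at $(w,f)$.

Partitions in $B$ are flagged with vanishing probability, so both $\hat v$ and $v'$ converge to $w$ in probability. Therefore
$$\hat\Lambda\to\Lambda_0+\epsilon,\qquad\Lambda'\to\Lambda_0\qquad\text{in probability}. \tag{15}$$
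If $\Lambda_0>0$, the identity $\Psi(\Lambda_0;w,f)=1$ implies $p(B)>f$ and $\Lambda_0\le\sqrt\gamma\,p(B)$. So in all cases
$$\Lambda_0^{4/3}\sum_{s\notin B}p_s^{2/3}\le\gamma^{2/3}\Phi(p,f). \tag{16}$$

**The contribution of one flag.** Fix $s$ and $j$, and put $z=N^{2/3}(1-\mu_{s,j})$. The flag has probability $\mu_{s,j}^b\le e^{-\epsilon z}$. Let $\theta=t_s(\mu_{s,i})_{i\ne j}$. Then $|\theta|\le z\epsilon^{-2/3}$ and $t_s^2\|\hat\mu_s-\mu_s\|^2=Q(\hat\theta-\theta)$.

Suppose first that $z>z_0$. Then $A\le z\epsilon^{-2/3}$. The bounds $Q(\hat\theta-\theta)\le3\max\{A,|\theta|\}^2$, $\tau\le A^3$, and $v_s\le4zN^{-2/3}$ give $\Gamma_s\le C\epsilon^{-3}z^3$. We choose $A$ so large that $C\epsilon^{-3}z^3e^{-\epsilon z}\le\epsilon/L$ for all $z>z_0$. All such flags then contribute at most $S\epsilon$ to (14).

Suppose next that $z\le z_0$. For large $N$, this holds for at most one label $j$ per partition, and only for $s\notin B$. Here $\theta\in\Theta_A$ and $N^{2/3}v_s=2z+o(1)$, so
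$$\begin{aligned}\Gamma_s={}&p_s^{2/3}\hat\Lambda^{4/3}\Big\{Q(\hat\theta-\theta)+\frac{T_s}{t_s}-2\sqrt{2|\theta|}\Big\}\\&+(\Lambda'^2-\hat\Lambda^2)\frac{T_s}{N^{2/3}}+2(\hat\Lambda-\Lambda')p_s\sqrt{2z}+o(1).\end{aligned}$$
All these terms are bounded uniformly in $N$.

Given step 1, each simulated slot is within total variation $(|\theta|/t_s)^2$ of a Poisson slot. The whole simulation up to time $A^3$ is thus within $O(1/t_s)$ of the Poisson game. By Lemma 9, the expression in braces has conditional mean at most $\kappa_L+\epsilon+o(1)$.

By (15) and bounded convergence, the second term contributes at most $o(1)$ to (14). The third contributes at most $2\epsilon\sqrt{2z}\,e^{-\epsilon z}+o(1)\le2\sqrt\epsilon+o(1)$.

Summing in (14) and applying (16), we conclude that
$$\begin{aligned}\limsup N^{4/3}(\mathcal L-\mathcal L^\circ)&\le(\kappa_L+\epsilon)(\Lambda_0+\epsilon)^{4/3}\sum_{s\notin B}p_s^{2/3}+CS\sqrt\epsilon\\&\le\kappa_L\gamma^{2/3}\Phi(p,f)+CS\sqrt\epsilon .\end{aligned}$$
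The sequence of APIs was arbitrary, so this also bounds $\limsup N^{4/3}R^*$. Letting $\epsilon\to0$ completes the proof. ∎
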